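\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wt}{\widetilde}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}
\small

\title{\bf The Banach--Mazur distance from subgaussian and log-concave random polytopes to the cross-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Let $P_m$ be the symmetric convex hull of $m$ independent isotropic random vectors in $\R^n$.
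If the vectors are subgaussian and $Cn\ls m\ls e^n$, then
$$ \Pp\left\{\BM(P_m,B_1^n)\gr c\,n^{2/3}(\ln m)^{-1/6}\right\}\gr1-2e^{-n}, $$
where $c,C$ depend only on the subgaussian constant.
Neither rotational invariance nor independence of the coordinates is assumed.
If the coordinates are also independent and identically distributed and $m\ls\exp(n/\ln^2n)$, a matching upper bound holds with high probability.
In this range the order of the distance is therefore determined for random $\pm1$ polytopes and for Gaussian polytopes.
For log-concave vectors, with $m\gr Cn$ polynomial in $n$, a lower bound of order $n^{2/3}(\ln n)^{-7/6}$ holds with high probability.
Corresponding estimates are given for projections of dimension at least $n/2$.
The proof combines a martingale rounding of the coefficients of an inscribed basis with an estimate obtained by leaving out a block of generators.
\end{abstract}

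\section{Introduction}

How badly can a symmetric convex body be approximated by linear images of the cube?
This question of Gr\"unbaum and Pe\l czy\'nski~\cite{Gru,Pel} is equivalent, by polarity, to the same question for the cross-polytope $B_1^n$.
The known polynomial improvements on the lower bound $\sqrt n$ come from Gaussian polytopes.
The purpose of this paper is to remove the Gaussian assumption, and to find how the distance depends on the number of generators.

For a symmetric convex set $P\subset\R^n$ and an integer $0\ls k<n$, let
$$ d_k(P):=\inf\{\rho:\ B_1^{n-k}\subset F(P)\subset\rho B_1^{n-k}\ \hbox{for some linear }F:\R^n\to\R^{n-k}\}. $$
Then $d_0(P)$ is the Banach--Mazur distance $\BM(P,B_1^n)$, and $d_k(P)$ is the least distance from an $(n-k)$ dimensional projection of $P$ to $B_1^{n-k}$.
It is nonincreasing in $k$.
The supremum of $d_0(P)$ over all symmetric convex bodies in $\R^n$ is denoted by $R_\infty(n)$.

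Bourgain and Szarek~\cite{BS} showed that $R_\infty(n)=o(n)$.
Szarek and Talagrand~\cite{ST} obtained the exponent $7/8$ and Giannopoulos~\cite{Gia} the exponent $5/6$.
Friedland, Naor and Youssef~\cite{FNY} recently proved that
\begin{equation}\label{eq:FNY} R_\infty(n)\ls Cn^{2/3}.\end{equation}

The lower bounds use random polytopes of the kind introduced by Gluskin~\cite{Glu}.
Szarek's estimate $c\sqrt n\ln n$~\cite{Sza} was followed by the exponents $5/9$ of Tikhomirov~\cite{Tik} and $4/7$ of Friedland~\cite{F1}.
Hmadi~\cite{Hma} proved that the polytope with $n^3$ Gaussian generators is at distance at least $cn^{5/8}(\ln n)^{-5/8}$ from $B_1^n$, with probability at least $1-2/n$.
Friedland~\cite{F2} reached the exponent $5/8$ independently, with a smaller logarithmic loss.
He then obtained $cn^{2/3}(\ln n)^{-5/6}$ for $2n$ Gaussian generators~\cite[Theorem~7.1]{F3}, which is the strongest estimate we know of in the literature.

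These results rely on the rotational invariance of the Gaussian matrix.
In~\cite{Hma,F2,F3} it makes the restrictions of the matrix to orthogonal subspaces of the coefficient space independent, and this fails for other distributions.
Gluskin's theorem on the distance between two independent polytopes has a subgaussian version~\cite{LMOT}.
For the distance to the cross-polytope we are not aware of such a version, even for $\pm1$ generators.

Let $X_1,\ldots,X_m$ be independent random vectors in $\R^n$, not necessarily with the same law.
Let $\Gamma$ be the matrix with these columns and put
$$ P_m:=\Gamma(B_1^m)=\conv\{\pm X_1,\ldots,\pm X_m\}. $$
A random vector $X$ is \emph{isotropic} if $\E X=0$ and $\E XX^*=I$.
It is \emph{$\kappa$-subgaussian} if $\E e^{\langle u,X\rangle}\ls e^{\kappa^2|u|^2/2}$ for all $u$.
Set
$$ \Delta_k:=\frac{n}{\sqrt{\max\{k,\ n^{2/3}(\ln m)^{1/3}\}}},\qquad\hbox{so that}\qquad \Delta_0=n^{2/3}(\ln m)^{-1/6}. $$

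\begin{theorem}\label{thm:main}
For every $\kappa\gr1$ there are $c,C>0$, depending only on $\kappa$, such that the following holds.
Let $Cn\ls m\ls e^n$ and let $X_1,\ldots,X_m$ be independent, isotropic and $\kappa$-subgaussian.
Then, with probability at least $1-2e^{-n}$,
$$ \BM(P_m,B_1^n)\gr c\,n^{2/3}(\ln m)^{-1/6}, $$
and more generally $d_k(P_m)\gr c\Delta_k$ for all $0\ls k\ls n/2$.
\end{theorem}

The Gaussian case already improves~\cite[Theorem~1.1]{Hma} and~\cite[Theorem~7.1]{F3} in the size of the bound, and gives $R_\infty(n)\gr cn^{2/3}(\ln n)^{-1/6}$.
The next theorem shows that the dependence on $n$, $m$ and $k$ is optimal for matrices with independent identically distributed entries, in a slightly shorter range of $m$.

\begin{theorem}\label{thm:upper}
For every $\kappa\gr1$ there is $C>0$ such that the following holds.
Let $n\gr C$ and $Cn\ls m\ls\exp(n/\ln^2n)$.
Let the entries of $\Gamma$ be independent copies of a $\kappa$-subgaussian random variable of mean zero and variance one.
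Then, with probability at least $1-1/n$, one has $d_k(P_m)\ls C\Delta_k$ for all $0\ls k\ls n/2$.
\end{theorem}

Log-concave vectors need not have a bounded subgaussian constant, but they can be treated with an additional loss.

\begin{theorem}\label{thm:logconcave}
There are absolute constants $c,C>0$ such that the following holds.
Let $Cn\ls m\ls e^n$ and let $X_1,\ldots,X_m$ be independent, isotropic and log-concave.
Then, with probability at least $1-3/m$,
$$ d_k(P_m)\gr\frac{c\,\Delta_k}{\ln n+\sqrt{\ln m}}\qquad\hbox{for all }0\ls k\ls n/2. $$
\end{theorem}

By linear invariance, Theorem~\ref{thm:logconcave} applies to independent uniform points of any convex body with barycenter at the origin.
For fixed $a$ and $Cn\ls m\ls n^a$ it gives $\BM(P_m,B_1^n)\gr c_an^{2/3}(\ln n)^{-7/6}$.
In view of~\eqref{eq:FNY}, these polytopes attain the largest possible exponent.

\medskip
\noindent\textbf{Relation to earlier work.}
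The reduction to the sum of the lengths of a dual basis is due to Friedland~\cite[Lemma~2.1]{F2}.
So is the strategy of making the coefficients of an inscribed basis sparse while retaining an inverse trace, which he carries out in~\cite{F3} by a penalized minimization followed by Gaussian estimates.
Our normalization of coefficient matrices, and regularization by a covariance matrix of points of the body, have counterparts in the upper bound of~\cite{FNY}.
The new ingredients are the block estimate of Proposition~\ref{prop:block}, which replaces rotational invariance, and the rounding of Lemma~\ref{lem:round}.

Here is an outline of the proof.
After rescaling, a basis inscribed in $P_m$ is a matrix $\Gamma A$, where the squared $\ell_1$ norms of the columns of $A$ sum to at most one.
We show that every such matrix has, in a smoothed sense, at least $r$ singular values below $Cr/n$.
Fix a set $J$ of $r$ generators.
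On the kernel of the corresponding rows of $A$, the operator $\Gamma A$ does not involve these generators, and passing to this kernel changes the number of small singular values by at most $r$.
This gives enough independence to treat all $A$ with at most $r^2/\ln m$ nonzero entries.
A general $A$ is rounded one entry at a time, in such a way that an inverse matrix is a martingale.
The number of surviving entries depends on how strongly the generators used by $A$ point in the small singular directions.
The block estimate bounds this alignment in terms of the same number of entries.
Together, the two bounds show that about $n^2/r$ entries suffice.
This leads to the condition $r^3\gr n^2\ln m$ and to the distance $n/\sqrt r$.

\medskip
\noindent\textbf{Organization of the paper.}
Section~2 reduces the lower bounds to a statement on dual systems.
Sparse coefficient matrices are treated in Section~3 and arbitrary ones in Section~4.
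Theorems~\ref{thm:main} and~\ref{thm:logconcave} are proved in Section~5, and Theorem~\ref{thm:upper} in Section~6.

\section{Notation and reduction}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, $M^*$ for the transpose and $\preceq$ for the positive semidefinite order.
Throughout,
$$ L:=\ln m, $$
and $n$ is large.
The latter is no restriction in the theorems, since $Cn\ls e^n$ forces it when $C$ is large.
The letters $c,C,C_0,C_1,\ldots$ denote positive constants, which are absolute unless a dependence is indicated.

The first lemma is a standard tail bound; the proof is that of Hsu, Kakade and Zhang~\cite{HKZ}.

\begin{lemma}\label{lem:quad}
Let $(X_j)_{j\in J}$ be independent and $1$-subgaussian, and let $0\preceq K\preceq I$ be fixed.
For $u\gr0$,
$$ \Pp\Big\{\sum_{j\in J}\langle KX_j,X_j\rangle>2|J|\tr K+4u\Big\}\ls e^{-u}. $$
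In particular, if $X$ is $\kappa$-subgaussian and $T$ is a fixed matrix, then
\begin{equation}\label{eq:TX} \Pp\left\{|TX|^2>\kappa^2\big(2\|T\|_{\HS}^2+4u\|T\|^2\big)\right\}\ls e^{-u}.\end{equation}
\end{lemma}

\begin{proof}
With an independent standard Gaussian vector $g$,
$$ \E e^{\langle KX_j,X_j\rangle/4}=\E e^{\langle K^{1/2}g,X_j\rangle/\sqrt2}\ls\E e^{\langle Kg,g\rangle/4}=\det(I-K/2)^{-1/2}\ls e^{(\tr K)/2}. $$
Multiply over $j$ and apply Markov's inequality.
For~\eqref{eq:TX} take $K=T^*T/\|T\|^2$.
\end{proof}

The second lemma is an instance of the small ball method of Koltchinskii and Mendelson~\cite{KM}.

\begin{lemma}\label{lem:emp}
Let $X_1,\ldots,X_m$ be independent and isotropic, with $\E\langle X_j,\theta\rangle^4\ls M$ for all $j$ and all unit vectors $\theta$.
There are $c,C>0$, depending only on $M$, such that for $m\gr Cn$, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:emp} \frac1m\sum_{j=1}^m|\langle X_j,f\rangle|\gr c|f|\qquad\hbox{for all }f\in\R^n.\end{equation}
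On this event $P_m\supset cB_2^n$.
\end{lemma}

\begin{proof}
Let $\varphi(x)=\min\{|x|,1\}$ and $b=9/(32M)$.
The Paley--Zygmund inequality gives $\E\varphi(\langle X_j,\theta\rangle)\gr b$.
Put
$$ Z=\sup_{|\theta|=1}\Big|\frac1m\sum_j\big(\varphi(\langle X_j,\theta\rangle)-\E\varphi(\langle X_j,\theta\rangle)\big)\Big|. $$
Symmetrization and contraction give $\E Z\ls4\sqrt{n/m}$, which is at most $b/4$ when $m\gr256n/b^2$.
By the bounded differences inequality, $\Pp\{Z>b/2\}\ls e^{-b^2m/8}\ls e^{-n}$.
This proves~\eqref{eq:emp} with $c=b/2$.
The inclusion follows by comparing support functions.
\end{proof}

The moment hypothesis holds with $M=C\kappa^4$ for $\kappa$-subgaussian vectors, and with an absolute $M$ for isotropic log-concave vectors by Borell's lemma.

Define
$$ \beta_k(P):=\inf\Big\{\sum_{i=1}^{n-k}|f_i|:\ f_i\in\R^n,\ b_i\in P,\ \langle f_i,b_l\rangle=\delta_{il}\ \hbox{for }i,l\ls n-k\Big\}. $$
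We argue as in~\cite[Lemma~2.1]{F2}.
If $B_1^{n-k}\subset F(P_m)\subset\rho B_1^{n-k}$, the rows $f_i$ of $F$ are admissible in this infimum, and $\sum_i|\langle f_i,X_j\rangle|\ls\rho$ for every $j$.
Averaging over $j$ shows that, on the event~\eqref{eq:emp},
\begin{equation}\label{eq:reduction} d_k(P_m)\gr c\,\beta_k(P_m)\qquad\hbox{for all }k.\end{equation}

For an $n\times n$ matrix $B$ with singular values $s_1\gr\cdots\gr s_n$, put
$$ K(B):=(I+BB^*)^{-1},\qquad \nu(B):=\tr K(B)=\sum_{l=1}^n\frac1{1+s_l^2}. $$
The quantity $\nu(B)$ is a smoothed count of the singular values below $1$.
We shall use the following properties:
\begin{align}
&|\nu(B)-\nu(B')|\ls\rank(B-B'),\label{eq:rank}\\
&K(B)\preceq3K(B')\quad\hbox{if }\|B-B'\|\ls1,\label{eq:near}\\
&\nu(B)\ls\nu(TB)\quad\hbox{if }\|T\|\ls1,\qquad\quad \nu(B/t)\ls t^2\nu(B)\quad\hbox{if }t\gr1.\label{eq:scale}
\end{align}
The first follows from interlacing.
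The second follows from $|x|^2+|B'^*x|^2\ls3(|x|^2+|B^*x|^2)$, and the third from the formula in terms of singular values.

For an $m\times n$ matrix $A=(a_{ji})$, let $q(A)$ be the number of its nonzero entries, and set
$$ \omega_i(A):=\sum_j|a_{ji}|,\qquad \mu_j(A):=\sum_i|a_{ji}|\,\omega_i(A),\qquad N(A):=\sum_i\omega_i(A)^2=\sum_j\mu_j(A). $$
In sums containing $|a_{ji}|/\omega_i$, the terms with $a_{ji}=0$ are omitted.
A vector $\mu\in\R^m$ is called \emph{$r$-spread} if $0\ls\mu_j\ls1/r$ for all $j$ and $\sum_j\mu_j\ls1$.
The matrix $A$ is called $r$-spread if $\mu(A)$ is.
Every $A$ with $N(A)\ls1$ becomes $r$-spread after at most $r$ of its rows are replaced by zero.
Indeed, it suffices to do this to the rows with $\mu_j(A)>1/r$, since no $\omega_i$ or $\mu_j$ can increase.

\section{The block estimate}

In this section and the next, $X_1,\ldots,X_m$ are independent and $1$-subgaussian; isotropy is not needed.
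Given an integer $r$ and a number $\eta>0$, associate with every $m\times n$ matrix $A$ the quantities
$$ K_A:=K(\eta^{-1}\Gamma A),\qquad D(A):=\tr K_A+r+\frac{q(A)L}r. $$
Part~(i) below limits the alignment of the generators with the small singular directions of $\Gamma A$.
Part~(ii) says that there are many such directions when $A$ is sparse.

\begin{proposition}\label{prop:block}
Let $64\ls n\ls m$, $L\ls r\ls n$ and $1/n\ls\eta\ls1$.
With probability at least $1-2e^{-2r^2}$, every $m\times n$ matrix $A$ with entries in $[-1,1]$ satisfies:
\begin{itemize}
\item[\rm(i)] $\sum_j\mu_j\langle K_AX_j,X_j\rangle\ls CD(A)$ for every $r$-spread $\mu\in\R^m$;
\item[\rm(ii)] $\eta n\ls C\max\{1,N(A)\}\,D(A)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The event.}
Let $\mathcal A$ be the set of $m\times n$ matrices with entries in $m^{-4}\mathbb Z\cap[-1,1]$.
At most $(2m^6)^q\ls m^{7q}$ of them have exactly $q$ nonzero entries.
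Fix $A\in\mathcal A$, with rows $a_1,\ldots,a_m\in\R^n$, and a set $J\subset\{1,\ldots,m\}$ with $1\ls|J|\ls r$.
Let $\Pi_J$ be the orthogonal projection onto $\{a_j:j\in J\}^\perp$, and put
$$ B=\eta^{-1}\Gamma A,\qquad K_{A,J}=K(B\Pi_J). $$
Then $K_A\preceq K_{A,J}$, while $\tr K_{A,J}\ls\tr K_A+r$ by~\eqref{eq:rank}.
Since
$$ \Gamma A\Pi_J=\sum_{j\notin J}X_j(\Pi_Ja_j)^*, $$
the matrix $K_{A,J}$ is independent of $(X_j)_{j\in J}$.
Apply Lemma~\ref{lem:quad} conditionally on the other generators, with $u=8q(A)L+3r^2$.
Outside an event of probability $e^{-u}$,
\begin{equation}\label{eq:block} \sum_{j\in J}\langle K_{A,J}X_j,X_j\rangle\ls2r(\tr K_A+r)+4u\ls32\,rD(A).\end{equation}
There are at most $m^r\ls e^{r^2}$ sets $J$.
Hence~\eqref{eq:block} holds for all $A\in\mathcal A$ and all $J$, except with probability at most
$$ \sum_{q\gr0}m^{7q}e^{r^2}m^{-8q}e^{-3r^2}\ls2e^{-2r^2}. $$
The rest of the proof is deterministic and takes place on this event.

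\emph{Part} (i) \emph{for $A\in\mathcal A$.}
Given an $r$-spread $\mu$, list the indices in order of decreasing $\mu_j$ and cut the list into blocks of size $r$, the last one possibly shorter.
Let $J(j)$ be the block containing $j$.
The maximum of $\mu$ on a block other than the first is at most its average on the preceding block.
Thus $\sum_J\max_{j\in J}\mu_j\ls2/r$, and~\eqref{eq:block} yields
\begin{equation}\label{eq:weighted} \sum_j\mu_j\langle K_{A,J(j)}X_j,X_j\rangle\ls64D(A).\end{equation}
As $K_A\preceq K_{A,J}$, this gives~(i).

\emph{Part} (ii) \emph{for $A\in\mathcal A$ with $N(A)\ls1$.}
By~\eqref{eq:rank}, replacing at most $r$ rows by zero at most doubles $D(A)$.
We may therefore assume that $A$ is $r$-spread, and we use the blocks associated with $\mu=\mu(A)$.
For each $j$ put
$$ z_j=K_{A,J(j)}X_j,\qquad y_j=\Pi_{J(j)}B^*z_j. $$
From $(I+B\Pi_{J(j)}B^*)z_j=X_j$ we obtain
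\begin{equation}\label{eq:decomp} X_j=By_j+z_j,\qquad \langle y_j,a_j\rangle=0,\qquad |y_j|^2+|z_j|^2=\langle K_{A,J(j)}X_j,X_j\rangle.\end{equation}
Let $Q=(I+B^*B)^{-1}$ and $F=QB^*$.
Then $FB=I-Q$, $Q^2+FF^*=Q$ and $\tr Q=\nu(B)$.
By~\eqref{eq:decomp} and the Cauchy--Schwarz inequality,
$$ \langle FX_j,a_j\rangle=-\langle y_j,Qa_j\rangle+\langle z_j,F^*a_j\rangle\ls\langle Qa_j,a_j\rangle^{1/2}\langle K_{A,J(j)}X_j,X_j\rangle^{1/2}. $$
Moreover,
$$ \langle Qa_j,a_j\rangle\ls\Big(\sum_i|a_{ji}|\,Q_{ii}^{1/2}\Big)^2\ls\mu_j\gamma_j,\qquad\hbox{where }\gamma_j:=\sum_i\frac{|a_{ji}|}{\omega_i}Q_{ii}, $$
and $\sum_j\gamma_j\ls\nu(B)$.
Summing over $j$ and using~\eqref{eq:weighted},
$$ \eta\big(n-\nu(B)\big)=\tr(F\Gamma A)=\sum_j\langle FX_j,a_j\rangle\ls8\sqrt{\nu(B)D(A)}. $$
Since $\nu(B)\ls D(A)$ and $\eta\ls1$, it follows that $\eta n\ls9D(A)$.

\emph{Real matrices.}
Taking $A=0$ and $J=\{j\}$ in~\eqref{eq:block} gives $|X_j|\ls8n$.
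Let $A$ have entries in $[-1,1]$, and round them toward zero to obtain $A'\in\mathcal A$.
Then $q(A')\ls q(A)$, $N(A')\ls N(A)$ and
$$ \|\Gamma(A-A')\|\ls\sqrt n\cdot m\cdot m^{-4}\cdot8n\ls8n^{-3/2}\ls\eta. $$
By~\eqref{eq:near}, applied in both directions, $K_A\preceq3K_{A'}$ and $D(A')\ls3D(A)$.
This proves~(i), and also~(ii) when $N(A)\ls1$.
If $N(A)=t^2>1$, apply~(ii) to $A/t$ and note that $D(A/t)\ls t^2D(A)$ by~\eqref{eq:scale}.
\end{proof}

\section{Rounding and the singular value estimate}

The next lemma concerns fixed matrices; its only randomness is that of the rounding.
Random sparsification of $\ell_1$ coefficients goes back to Maurey~\cite{Pis}, and following a resolvent through rank one updates is familiar from Batson, Spielman and Srivastava~\cite{BSS}.
Here the probabilities are chosen to preserve the mean of an inverse matrix, rather than the mean of the coefficients.

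\begin{lemma}\label{lem:round}
Let $A$ be an $m\times n$ matrix with $N(A)\ls1$.
Let $Y$ be an $n\times m$ matrix whose columns satisfy $\sum_j\mu_j(A)y_jy_j^*\preceq\tau I$ for some $\tau>0$, and put $\nu=\nu(YA)$.
There is a random matrix $\wt A$, taking finitely many values and with entries in $[-1,1]$, such that
$$ \E\,q(\wt A)\ls C(n+\tau\nu),\qquad \E N(\wt A)\ls12, $$
and, for every fixed $0\preceq S\preceq I$,
\begin{equation}\label{eq:round} \big|\E\tr\big(SK(Y\wt A)\big)-\tr\big(SK(YA)\big)\big|\ls\frac\nu4.\end{equation}
\end{lemma}

\begin{proof}
Write $B=YA$ and $K=K(B)$.
The weights $\omega_i,\mu_j$ always refer to the original matrix $A$.
For an $m\times n$ matrix $A'$ put
$$ M(A')=\begin{pmatrix}I&YA'\\-B^*&I\end{pmatrix}. $$
Only the upper right block varies.
The matrix $M(A)$ is invertible, and
$$ R_0:=M(A)^{-1}=\begin{pmatrix}K&-KB\\B^*K&K(B^*)\end{pmatrix},\qquad \|R_0\|_{\HS}^2=2\nu. $$
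Let $u_j=(y_j,0)$ and $v_i=(0,e_i)$ in $\R^{2n}$.
Adding $\delta$ to the entry $(j,i)$ of $A'$ adds $\delta u_jv_i^*$ to $M(A')$.

\emph{The procedure.}
Set $\lambda=36\sqrt\tau$, and visit each nonzero entry of $A$ once, in a fixed order.
When $a=a_{ji}$ is visited, let $R$ be the current inverse and put
$$ \alpha_{ji}=|Ru_j|\,|R^*v_i|,\qquad t_{ji}=\langle Ru_j,v_i\rangle,\qquad h=h_{ji}=\lambda\alpha_{ji}+2|t_{ji}|+\frac1{\omega_i}. $$
If $|a|h\gr1$, leave the entry unchanged.
Otherwise replace it by $0$ or by $\sgn(a)/h$, as follows.
The two possible increments $\delta_0=-a$ and $\delta_1=\sgn(a)/h-a$ have opposite signs, and $|\delta_0|+|\delta_1|=1/h$.
Both satisfy $|t_{ji}\delta|\ls1/2$.
By the Sherman--Morrison formula the new matrix is invertible, with inverse
$$ R-\psi(\delta)\,Ru_jv_i^*R,\qquad \psi(\delta)=\frac{\delta}{1+t_{ji}\delta}, $$
and $\psi(\delta)/\delta\in[2/3,2]$.
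Put $x_0=|\psi(\delta_0)|$ and $x_1=|\psi(\delta_1)|$, so that $x_0\ls2|a|$, $x_1\ls2/h$ and $x_0+x_1\gr2/(3h)$.
Choose $\delta_1$ with probability $x_0/(x_0+x_1)$, and $\delta_0$ otherwise.
Then $\psi(\delta)$ has mean zero and variance $x_0x_1\ls4|a|/h$.

The successive inverses thus form a martingale.
Let $\wt a_{ji}$ be the resulting entry, and let a prime indicate conditioning on the earlier steps.
Whether or not the entry is changed, $|\wt a_{ji}|\ls\omega_i\ls1$ and
\begin{equation}\label{eq:step} \Pp'\{\wt a_{ji}\ne0\}\ls3|a_{ji}|h_{ji},\qquad \E'|\wt a_{ji}|\ls3|a_{ji}|,\qquad \E'\|R_{\rm new}-R\|_{\HS}^2\ls\frac4\lambda|a_{ji}|\alpha_{ji}.\end{equation}
Let $\wt A$ be the final matrix and $\wt R=M(\wt A)^{-1}$.

\emph{Size and sparsity.}
Expanding the square and conditioning successively, we get $\E\,\omega_i(\wt A)^2\ls3\omega_i^2+9\omega_i^2$.
Hence $\E N(\wt A)\ls12$.

Let $\sigma^2=\E\|\wt R\|_{\HS}^2$, which is finite because there are finitely many outcomes.
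We have
$$ \sum_j\mu_j\E|\wt Ru_j|^2\ls\tau\sigma^2,\qquad \sum_i\E|\wt R^*v_i|^2\ls\sigma^2. $$
Each intermediate inverse is a conditional expectation of $\wt R$.
The inequalities of Cauchy--Schwarz and Jensen therefore give
\begin{equation}\label{eq:alpha} \sum_{i,j}|a_{ji}|\,\E\alpha_{ji}\ls\Big(\sum_{i,j}|a_{ji}|\omega_i\,\E|\wt Ru_j|^2\Big)^{1/2}\Big(\sum_{i,j}\frac{|a_{ji}|}{\omega_i}\,\E|\wt R^*v_i|^2\Big)^{1/2}\ls\sqrt\tau\,\sigma^2.\end{equation}
In the same way, since $|a_{ji}|\omega_i\ls\mu_j$,
\begin{equation}\label{eq:t} \sum_{i,j}|a_{ji}|\,\E|t_{ji}|\ls\Big(\sum_{i,j}\mu_j\,\E\langle\wt Ru_j,v_i\rangle^2\Big)^{1/2}\Big(\sum_{i,j}\frac{|a_{ji}|}{\omega_i}\Big)^{1/2}\ls\sqrt{\tau n}\,\sigma.\end{equation}
By orthogonality of martingale increments, \eqref{eq:step} and~\eqref{eq:alpha},
$$ \sigma^2-2\nu=\E\|\wt R-R_0\|_{\HS}^2\ls\frac{4\sqrt\tau}\lambda\,\sigma^2=\frac{\sigma^2}9. $$
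Consequently,
\begin{equation}\label{eq:var} \sigma^2\ls\frac{9\nu}4,\qquad \E\|\wt R-R_0\|_{\HS}^2\ls\frac\nu4.\end{equation}
Now~\eqref{eq:step}--\eqref{eq:var} give
$$ \E\,q(\wt A)\ls3\big(36\tau\sigma^2+2\sqrt{\tau n}\,\sigma+n\big)\ls C(n+\tau\nu). $$

\emph{Proof of~\eqref{eq:round}.}
Put $\wt B=Y\wt A$ and $\wt K=K(\wt B)$.
Let $U$ be the first block row of $\wt R$, $V$ its first block column, and $Z$ its upper left block.
With $T=[\,I\ \ \wt B\,]$ we have $TV=I$, and $T^*\wt KT$ is an orthogonal projection.
Hence $\wt K=V^*T^*\wt KTV\preceq V^*V$.
The upper right block of the identity $\wt RM(\wt A)=I$ shows that $U=Z[\,I\ \ {-\wt B}\,]$, so $UU^*=Z\wt K^{-1}Z^*$.
Expanding $(Z-\wt K)\wt K^{-1}(Z-\wt K)^*\succeq0$ gives the left inequality in
$$ Z+Z^*-UU^*\preceq\wt K\preceq V^*V. $$
Since $\E\wt R=R_0$, we have $\E Z=(\E U)(\E U)^*=(\E V)^*(\E V)=K$.
Taking expectations,
$$ K-\E(U-\E U)(U-\E U)^*\preceq\E\wt K\preceq K+\E(V-\E V)^*(V-\E V). $$
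Both covariance terms are positive semidefinite, with trace at most $\nu/4$ by~\eqref{eq:var}.
This implies~\eqref{eq:round}.
\end{proof}

To use the lemma we need a bound on $\sum_j\mu_jX_jX_j^*$, whose norm is large when $A$ is concentrated on few generators.
We therefore contract the large directions of this matrix first.
Proposition~\ref{prop:block}(i) will show that a substantial contraction is possible without creating many new small singular values.

\begin{proposition}\label{prop:all}
There is an absolute constant $C_0\gr1$ for which the following holds.
Let $64\ls n\ls m\ls e^n$, let $r$ be an integer with $n^{2/3}L^{1/3}\ls r\ls n/C_0$, and put $\eta=C_0r/n$.
With probability at least $1-2e^{-2r^2}$,
$$ \nu(\eta^{-1}\Gamma A)>r\qquad\hbox{for every }m\times n\hbox{ matrix }A\hbox{ with }N(A)\ls1. $$
\end{proposition}

\begin{proof}
No constant in this proof depends on $C_0$.
Since $L\ls n$ and $r^3\gr n^2L$,
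\begin{equation}\label{eq:param} L\ls r,\qquad nL\ls r^2,\qquad \frac L{\eta^2}\ls\frac r{C_0^2}.\end{equation}
Fix $\Gamma$ in the event of Proposition~\ref{prop:block} and suppose that the conclusion fails.
Replacing at most $r$ rows by zero and using~\eqref{eq:rank}, we find an $r$-spread $A$ with $\tr K_A\ls2r$.
Put
$$ \Sigma=\sum_j\mu_j(A)X_jX_j^*,\qquad W_s=I+s\Sigma,\qquad \nu_s=\nu(\eta^{-1}W_s^{-1/2}\Gamma A)\qquad(s\gr0). $$
The function $\nu_s$ is continuous and $\nu_0\ls2r$.
If $\nu_1\ls4r$, take $s=1$.
Otherwise take $s\in(0,1)$ with $\nu_s=4r$.

Write $W=W_s$ and $Y=\eta^{-1}W^{-1/2}\Gamma$.
The matrix
$$ S:=sW^{-1/2}\Sigma W^{-1/2}=I-W^{-1} $$
satisfies $0\preceq S\preceq I$.
Hence Lemma~\ref{lem:round} applies with $\tau=1/(s\eta^2)$ and produces a random matrix $\wt A$.
Expectations below refer to this rounding only.
Although $\wt A$ depends on $\Gamma$, Proposition~\ref{prop:block} applies to each of its values.

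By~\eqref{eq:scale}, and by~\eqref{eq:round} for the identity matrix, $\E\tr K_{\wt A}\ls\E\nu(Y\wt A)\ls5r$.
Together with the bound on $\E\,q(\wt A)$ and~\eqref{eq:param}, this gives
\begin{equation}\label{eq:ED} \E D(\wt A)\ls6r+\frac{CL}r\Big(n+\frac{4r}{s\eta^2}\Big)\ls C_1r\Big(1+\frac1{C_0^2s}\Big).\end{equation}

We next bound $s$ from below.
Assume $s<1$, so that $\nu_s=4r$.
For every $m\times n$ matrix $A'$,
\begin{equation}\label{eq:mono} W^{-1/2}K(YA')W^{-1/2}=\big(W+\eta^{-2}\Gamma A'(\Gamma A')^*\big)^{-1}\preceq K_{A'}.\end{equation}
Taking $A'=A$ gives $\tr(SK(YA))\gr4r-\tr K_A\gr2r$.
Now apply successively~\eqref{eq:round}, \eqref{eq:mono} with $A'=\wt A$, Proposition~\ref{prop:block}(i) with $\mu=\mu(A)$, and~\eqref{eq:ED}:
$$ r\ls\E\tr\big(SK(Y\wt A)\big)\ls s\,\E\tr(\Sigma K_{\wt A})\ls Cs\,\E D(\wt A)\ls C_2r\big(s+C_0^{-2}\big). $$
If $C_0^2\gr2C_2$, it follows that $s\gr1/(2C_2)$.

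Thus, for either choice of $s$, \eqref{eq:ED} gives $\E D(\wt A)\ls C_3r$.
By Markov's inequality some value of $\wt A$ satisfies both $D(\wt A)\ls3C_3r$ and $N(\wt A)\ls36$.
Proposition~\ref{prop:block}(ii) then gives $C_0r=\eta n\ls C_4r$.
This is impossible once $C_0>C_4$.
\end{proof}

\section{Proof of the lower bounds}

\begin{proposition}\label{prop:beta}
Let $n$ be sufficiently large, let $n\ls m\ls e^n$, and let $X_1,\ldots,X_m$ be independent and $\kappa$-subgaussian.
With probability at least $1-e^{-n}$,
$$ \beta_k(P_m)\gr\frac c\kappa\,\Delta_k\qquad\hbox{for all }0\ls k\ls n/2. $$
Neither $c>0$ nor the threshold for $n$ depends on $\kappa$.
\end{proposition}

\begin{proof}
Since $\beta_k(P_m/\kappa)=\kappa\beta_k(P_m)$, we may take $\kappa=1$.
Consider the event on which the conclusion of Proposition~\ref{prop:all} holds for all admissible $r$, and $|X_j|^2\ls14n$ for all $j$.
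By~\eqref{eq:TX} with $u=3n$, its complement has probability at most
$$ \sum_{r\gr n^{2/3}}2e^{-2r^2}+me^{-3n}\ls e^{-n}. $$
On this event, fix $k\ls n/2$ and a system $(b_i,f_i)_{i\ls n-k}$ as in the definition of $\beta_k(P_m)$.
Put
$$ \phi=\sum_i|f_i|,\qquad r=\big\lceil\max\{2k,n^{2/3}L^{1/3}\}\big\rceil. $$
As $\Delta_k\ls2n/\sqrt r$, it suffices to prove $\phi\gr cn/\sqrt r$.
If $r>n/C_0$, this follows from $|f_i|\gr1/|b_i|\gr(14n)^{-1/2}$.

Suppose that $r\ls n/C_0$, and put $w_i=|f_i|/\phi$.
Since $b_i\in\Gamma(B_1^m)$, there is a matrix $A$ with $N(A)\ls\sum_iw_i=1$ such that $\Gamma A$ consists of the columns $\sqrt{w_i}\,b_i$ followed by $k$ zero columns.
The matrix with rows $f_i/\sqrt{w_i}$ is a left inverse of the first $n-k$ columns, and its Hilbert--Schmidt norm is $\phi$.
The nonzero singular values of $\Gamma A$ therefore satisfy $\sum_ls_l^{-2}\ls\phi^2$.
With $\eta=C_0r/n$, Proposition~\ref{prop:all} gives
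$$ r<\nu(\eta^{-1}\Gamma A)\ls k+\eta^2\phi^2\ls\frac r2+\frac{C_0^2r^2}{n^2}\phi^2. $$
Hence $\phi\gr n/(C_0\sqrt{2r})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Intersect the events of Proposition~\ref{prop:beta} and Lemma~\ref{lem:emp}, and apply~\eqref{eq:reduction}.
\end{proof}

For log-concave vectors we use Eldan's stochastic localization~\cite{Eld}, in the following known form.
For an isotropic log-concave vector $X$ in $\R^n$ there are a Brownian motion $(w_t)$ and a continuous adapted process $(Q_t)$ of positive semidefinite matrices, with $Q_0=I$ and $Q_t\preceq t^{-1}I$, such that
$$ Z_t=\int_0^tQ_s\,dw_s $$
converges almost surely to a vector $Z_\infty$ with the law of $X$; see~\cite{KL} and~\cite[Section~2]{BK}.
Moreover, by~\cite[Theorem~61]{KL}, there is an absolute constant $C_*\gr1$ such that
\begin{equation}\label{eq:KL} \Pp\{\exists s\ls t:\ \|Q_s\|\gr2\}\ls e^{-1/(C_*t)}\qquad\hbox{for }0<t\ls\frac1{C_*\ln^2n}.\end{equation}
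Comparing $X$ with a Gaussian vector through the quadratic variation of this martingale is an idea of Eldan and Lehec~\cite{EL}, developed further in~\cite{BK}.

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Let $t_0=1/(C_*(\ln^2n+3L))$.
Let $T$ be the first time in $[0,t_0]$ at which $\|Q_t\|\gr2$, with $T=\infty$ if there is none.
This is a stopping time, and
$$ \int_0^T\|Q_t\|^2\,dt\ls4t_0+\int_{t_0}^\infty\frac{dt}{t^2}\ls\frac5{t_0}=:\kappa^2. $$
The exponential supermartingale associated with $\langle u,Z_{t\wedge T}\rangle$, together with Fatou's lemma, shows that $Z_T$ is $\kappa$-subgaussian.
By~\eqref{eq:KL}, $\Pp\{Z_T\ne Z_\infty\}\ls m^{-3}$.

Carry out this construction independently for each generator.
It couples $(X_j)$ with independent $\kappa$-subgaussian vectors $(X_j')$, in such a way that the two families coincide with probability at least $1-m^{-2}$.
Apply Proposition~\ref{prop:beta}, which does not require isotropy, to $(X_j')$, and apply Lemma~\ref{lem:emp} to $(X_j)$.
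Since $\kappa\ls C(\ln n+\sqrt L)$, the assertion follows from~\eqref{eq:reduction}.
The exceptional probability is at most $m^{-2}+2e^{-n}\ls3/m$.
\end{proof}

\section{Proof of the upper bound}

As in~\cite{BS}, the basis consists of $n-r$ generators and $r$ vectors which are orthogonal modulo these generators.
To give the latter length $c\sqrt L$ in the quotient, we average the remaining generators against Riesz products.
This plays the role of the inclusion $P_m\supset c\big(B_\infty^n\cap\sqrt{\ln(m/n)}\,B_2^n\big)$ of~\cite{LPRT}, which would give no logarithmic gain for $m$ proportional to $n$.

We use the following theorem of Rudelson and Vershynin~\cite[Theorem~1.1]{RV}.
If $B$ is an $n\times p$ matrix, $p\ls n$, with entries as in Theorem~\ref{thm:upper}, then for all $\varepsilon>0$,
\begin{equation}\label{eq:RV} \Pp\big\{s_p(B)\ls\varepsilon(\sqrt n-\sqrt{p-1})\big\}\ls(C\varepsilon)^{n-p+1}+e^{-cn}.\end{equation}
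Here and in the rest of this section the constants depend on $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r_0=\lceil n^{2/3}L^{1/3}\rceil$.
For large $n$, the assumptions on $m$ give
\begin{equation}\label{eq:r0} L\ln n\ls r_0\ls\min\{n/2,\ m^{7/10}\}.\end{equation}

\emph{Large codimension.}
Write $B_r=[X_1\ \cdots\ X_{n-r}]$.
By~\eqref{eq:RV}, with probability at least $1-e^{-\sqrt n}$ we have $s_{n-\ell}(B_\ell)\gr c\ell/\sqrt n$ for all $r_0\ls\ell<n$.
Adding columns does not decrease singular values, so $s_{n-\ell}(B_r)\gr c\ell/\sqrt n$ for $r_0\ls r\ls\ell<n$.
Let $B_r^+$ be the Moore--Penrose inverse of $B_r$, and let $\Pi_r$ be the orthogonal projection onto the $r$ dimensional space $H_r=(\operatorname{range}B_r)^\perp$.
For $r_0\ls r\ls n/2$, the operator
$$ G_rx=\Big(\frac r{\sqrt n}B_r^+x,\ \Pi_rx\Big) $$
then satisfies $\|G_r\|\ls C$ and $\|G_r\|_{\HS}^2\ls Cr$.
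It is independent of $X_j$ for $j>n-r$.
By~\eqref{eq:TX} with $u=4L$, outside a further event of probability $m^{-2}$,
\begin{equation}\label{eq:G} |G_rX_j|\ls C\sqrt r\qquad\hbox{for all }r_0\ls r\ls n/2\hbox{ and }j>n-r.\end{equation}
Since $B_r^+X_j=e_j$ for $j\ls n-r$, the map $B_r^+$ shows that $d_r(P_m)\ls Cn/\sqrt r$.
This is the assertion for $k\gr r_0$.
For $k<r_0$ we have $\Delta_k=\Delta_0$ and $d_k\ls d_0$, so only $k=0$ remains.

\emph{Completing the basis.}
Take $r=r_0$ and drop this subscript from $B_r,H_r,\Pi_r,G_r$.
Condition on a value of $B$ for which the above bounds on $\|G\|$ and $\|G\|_{\HS}$ hold and $\dim H=r$.
By concentration on the sphere, a random orthonormal basis $h_1,\ldots,h_r$ of $H$ satisfies
$$ \max_l\|h_l\|_\infty\ls C\sqrt{(\ln n)/r}\ls C/\sqrt L $$
with positive probability.
Fix such a basis.

Let $\xi$ be an entry of $\Gamma$, let $X$ be an independent copy of a column, and put $\chi(x)=(\sgn x-\E\sgn\xi)/\E|\xi|$.
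Then $\E\chi(\xi)=0$ and $\E\xi\chi(\xi)=1$.
Also $|\chi|\ls C$, because $\E|\xi|\gr(\E\xi^4)^{-1/2}$.
For $t=c_1\sqrt L$ define
$$ \varphi_l(x)=\prod_{i=1}^n\big(1+t\langle h_l,e_i\rangle\chi(x_i)\big). $$
If $c_1$ is small enough, all the factors are nonnegative and
$$ \E\varphi_l(X)=1,\qquad \E\varphi_l(X)X=th_l,\qquad \E\varphi_l(X)^{200}\ls e^{Ct^2}\ls m^2. $$
The last bound uses $1+x\ls e^x$ and Hoeffding's lemma.
Put
$$ y_l=\frac1{m-n}\sum_{j>n}\varphi_l(X_j)X_j. $$
By~\eqref{eq:TX}, $(\E|GX|^{200})^{1/200}\ls C\sqrt r$.
The Marcinkiewicz--Zygmund inequality in Hilbert space, H\"older's inequality and~\eqref{eq:r0} give
$$ \big(\E|G(y_l-th_l)|^{100}\big)^{1/100}\ls Cm^{-1/2}m^{1/100}\sqrt r\ls Cm^{-14/100}. $$
Similarly, $\frac1{m-n}\sum_{j>n}\varphi_l(X_j)-1$ has $L_{100}$ norm at most $Cm^{-49/100}$.
By Markov's inequality, outside an event of probability $Cm^{-3}$, for all $l\ls r$,
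\begin{equation}\label{eq:y} |G(y_l-th_l)|\ls m^{-1/10},\qquad \frac1{m-n}\sum_{j>n}\varphi_l(X_j)\ls2,\qquad \max_{j>n}\varphi_l(X_j)\ls m^{1/10}.\end{equation}
In particular $y_l\in2P_m$.
Put $z_l=y_l-\Pi(y_l-th_l)$.
On the event $P_m\supset cB_2^n$ of Lemma~\ref{lem:emp},
$$ z_l\in3P_m,\qquad \Pi z_l=th_l,\qquad B^+z_l=B^+y_l. $$
Thus $X_1,\ldots,X_{n-r},z_1/3,\ldots,z_r/3$ is a basis contained in $P_m$.

\emph{Expanding the other generators.}
Let $Z$ be the matrix with columns $(r/\sqrt n)B^+y_l$.
Since $B^+h_l=0$, \eqref{eq:y} gives $\|Z\|_{\HS}\ls\sqrt r$.
For $j>n-r$,
\begin{equation}\label{eq:expand} X_j=Bx_j+\sum_{l=1}^r\zeta_{jl}z_l,\qquad \zeta_j=\big(t^{-1}\langle X_j,h_l\rangle\big)_{l\ls r},\qquad x_j=B^+X_j-\frac{\sqrt n}rZ\zeta_j.\end{equation}
By~\eqref{eq:G}, $|\zeta_j|\ls C\sqrt{r/L}$, and hence $\|\zeta_j\|_1\ls Cr/\sqrt L$.

Let $Z^{(j)}$ be defined like $Z$, with the $j$th summand omitted from every $y_l$; for $j\ls n$ this means $Z^{(j)}=Z$.
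By~\eqref{eq:r0}--\eqref{eq:y},
$$ \|Z-Z^{(j)}\|_{\HS}\ls Crm^{-9/10}\ls1. $$
The matrix $Z^{(j)}$ is independent of $X_j$.
By~\eqref{eq:TX} with $u=3L$, outside an event of probability $m^{-2}$, for all $j>n-r$,
$$ |Z^{(j)}\zeta_j|\ls\frac{C\sqrt L}t\|Z^{(j)}\|_{\HS}\ls C\|Z^{(j)}\|_{\HS}. $$
It follows that $|Z\zeta_j|\ls C\sqrt r$.
With~\eqref{eq:G} this gives $\|x_j\|_1\ls\sqrt n\,|x_j|\ls Cn/\sqrt r$.
By~\eqref{eq:expand},
$$ d_0(P_m)\ls C\Big(\frac n{\sqrt r}+\frac r{\sqrt L}\Big)\ls Cn^{2/3}L^{-1/6}. $$
The discarded events have total probability at most $e^{-\sqrt n}+e^{-n}+Cm^{-2}\ls1/n$.
\end{proof}

The two terms in the last estimate are equal when $r^3=n^2L$, which is also the threshold in Proposition~\ref{prop:all}.
This explains why the two bounds meet.
We do not know whether the additional loss in Theorem~\ref{thm:logconcave} is necessary.
Theorem~\ref{thm:upper} concerns random polytopes only, and no improvement of~\eqref{eq:FNY} for arbitrary bodies is claimed.

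\footnotesize
\medskip
\noindent{\bf Keywords:} Banach--Mazur distance; Random polytopes; Subgaussian vectors; Log-concave measures; Martingale rounding.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 46B20, 60B20, 60D05.

\end{document}
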